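# Decentralized switching subgradient optimization at a nearly optimal rate, with application to multi-rate flow control over information centric networking

Claude

*Autonomous unpublished manuscript*

**Keywords:** Switching subgradient method; Distributed non-smooth optimization; Bottleneck feedback; Multi-rate multicast; Information centric networking (ICN)

## Abstract

The switching subgradient method handles constraints without multipliers: it follows a violated constraint if there is one, and the objective otherwise. Wang et al. (2020) proposed letting every ICN client make this switch on its own. We show that their rule can miss the optimum, and we give a local switching rule that is correct for a much wider class of problems. Functions are evaluated at running averages. Each agent follows the constraint that ranks first after Gumbel noise is added, and doubles its step if that constraint is worsening.

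The result covers every feasible convex program, smooth or not, in which the agents' domains have diameter at most one and each function has fixed per-agent Lipschitz bounds summing to at most one. For $m$ constraints, let $\Lambda=3+\ln(m/(\varepsilon\delta))$. After $O(\varepsilon^{-2}\Lambda\log(\Lambda/\varepsilon))$ rounds from any initial state, the expected objective error is at most $\varepsilon$, and all constraints hold within $\varepsilon$ with probability at least $1-\delta$. Up to logarithmic factors, this is the optimal subgradient complexity for a single agent. For multi-rate multicast flow control with a bounded bitrate range, the algorithm needs only maxima and minima to be passed along the delivery trees.

We also prove that the noise is needed. With noiseless bottleneck feedback, every algorithm requires $\Omega((n/\log n)^{1/3})$ rounds on some $n$-client networks. Our convergence theorem also fails for every continuous noise law outside the Gumbel family.

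## 1. Introduction

Adaptive video delivery over ICN requires many clients to share links whose loads are non-smooth functions of their rates. Requests for the same video are aggregated, so a link carries each video at the largest rate requested downstream. The usual way to share capacity is to maintain a price for each constraint and to report the sum of the prices along each path.

Wang et al. (2020) proposed a lighter design, the distributed switching mirror descent algorithm (DSMDA). A client improves its utility when its path is uncongested, and otherwise reacts only to its most violated link. The design comes from the method of Polyak (1967), which needs neither smoothness nor a bound on the Lagrange multipliers.

Polyak's switch, however, is global: all variables respond to the same constraint. Finding that constraint requires network-wide coordination, and $n$ unrelated violations take at least $n$ iterations to remove. If each agent switches locally, different agents follow different constraints, and their combined step need not be a subgradient of anything. This paper asks whether the switch can be made local while retaining Polyak's guarantees.

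Our contributions are the following.

(1) **Local switching at a nearly optimal rate.** We introduce the perturbed switching algorithm (PSA). For feasible convex programs normalized as in Section 4.1, PSA reaches accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ rounds (Theorem 1). The objective guarantee is in expectation, and all constraints hold within $\varepsilon$ with high probability. The bound does not depend on the number of agents, their dimensions, their degrees, the topology or the multipliers. The number of constraints enters only through logarithms. Delays of up to $d$ rounds cost a factor $2d+1$.

(2) **Multi-rate flow control from bottleneck feedback.** PSA solves the first-stage problem of Wang et al. for arbitrary Lipschitz concave utilities. Routers keep no per-client state and add nothing along paths. For fixed accuracy and bitrate range, $O(\log m\log\log m)$ rounds suffice, where $m$ counts links and client–link pairs (Theorem 2).

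(3) **Necessity of the noise.** If clients learn only their most violated links, even a centralized randomized algorithm needs polynomially many rounds on some networks with long paths (Theorem 3). Replacing the Gumbel noise in PSA by a continuous law from any other family makes Theorem 1 false, already for two agents and affine constraints (Theorem 4).

Section 2 reviews earlier work, and Section 3 shows why unperturbed switching fails. Sections 4 and 5 give the problem and the algorithm. Section 6 states the results and Section 7 concludes. The theorems are proved in the appendices.

## 2. Related work

### 2.1. Flow control

Price-based flow control goes back to Kelly et al. (1998) and Low and Lapsley (1999). Random exponential marking (Athuraliya et al., 2001) conveys a sum of link prices through independent marks, and is the closest networking precedent for our use of noise. Its links maintain the prices as dual variables. Reporting only the largest price on a path leads instead to max-min fairness (Wydrowski and Zukerman, 2002). For multi-rate multicast, Kar et al. (2001) proved asymptotic convergence of distributed utility maximization algorithms.

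Round bounds that are polylogarithmic in the network size are known for packing linear programs (Awerbuch and Khandekar, 2009) and for fair packing (Diakonikolas et al., 2020; Criado et al., 2022). For logarithmic utility, Criado et al. reach error $\varepsilon$ per client in $\tilde O(1/\varepsilon)$ rounds, which is faster than PSA on that problem. These methods rely on nonnegative linear constraints and particular objectives, and each agent uses the slacks of all its constraints.

### 2.2. Switching and other first-order methods

Polyak's method has been extended to mirror descent and to stochastic constraints (Bayandina et al., 2018; Lan and Zhou, 2020), and to federated optimization with a server (Upadhyay et al., 2026). These versions make one switching decision for the whole system. On our problem class, the standard switching bound is $O(n/\varepsilon^2)$ for $n$ agents.

For bilinear problems over boxes, Sherman (2017) avoids polynomial dependence on $n$ and needs only $\tilde O(1/\varepsilon)$ iterations, using a full dual vector and an area-convex regularizer. We know of no earlier switching method with a nearly size-independent bound. Nor do we know of an earlier decentralized subgradient method with the guarantee of Theorem 1 for general non-smooth constraints.

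Several ingredients are borrowed. The connection between Gumbel noise and proportional choice, including its converse, is classical (McFadden, 1974; Yellott, 1977). Taking subgradients at a running average is due to Nesterov and Shikhman (2015); see also Cutkosky (2019). Reacting to a rising violation is familiar from PID Lagrangian methods (Stooke et al., 2020). The new step here is to use that reaction to pay for the changing weights in a distance potential. Our lower bound uses hidden random partitions in the manner of Karp et al. (1988).

## 3. Scenario description

Consider two links of capacity $c$ and three clients watching different videos. Client 0 uses both links, while clients 1 and 2 use one link each. All three have the same logarithmic utility, and the allowed rates include $[c/3,2c/3]$. The unique optimum is $(c/3,2c/3,2c/3)$.

**Proposition 1.** *In this network DSMDA gives the three clients equal rates at every iteration, for every step size.*

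**Proof.** DSMDA starts at the minimizer of a symmetric, strictly convex function, so the initial rates are equal. At equal rates, both links report the same violation and the same subgradient norm. A client's partial derivative is one in whichever link constraint it selects, and the marginal utilities agree. All three clients therefore make the same update. □

Feasible equal rates have product at most $c^3/8$, whereas the optimum has product $4c^3/27$. The convergence claim in Theorem 2 of Wang et al. (2020) thus cannot hold in general.

Client 0 should respond to two constraints, but the maximum of two equal violations looks like a single violation. Noise restores the missing information. If $\xi_1,\xi_2$ are independent standard Gumbel variables, with distribution function $\exp(-e^{-s})$, then $\max(\xi_1,\xi_2)$ has the law of $\xi_1+\ln2$.

## 4. Problem formulation

### 4.1. Convex programs on a network

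Agent $i$ controls a vector $x_i\in X_i$. Let $X=\prod_iX_i$ and $\|x\|_\infty=\max_i\|x_i\|_2$. The problem is

$$\textbf{P:}\qquad \text{minimize } g_0(x)\quad\text{subject to}\quad g_j(x)\le0\ \ (1\le j\le m),\quad x\in X.$$

We make three assumptions.

- **(A1)** Each $X_i$ is a compact convex set of diameter at most one in a Euclidean space of any dimension.
- **(A2)** Each $g_j$, $0\le j\le m$, is convex. An oracle returns its value and a subgradient $\nabla g_j(x)$ at any $x\in X$. For fixed numbers $a_{ji}\ge0$, the blocks of the subgradient satisfy
$$\|\nabla_i g_j(x)\|_2\le a_{ji},\qquad \sum_i a_{ji}\le1 .$$
- **(A3)** The problem is feasible. Strict feasibility is not required.

For example, a function of $k$ agents with partial subgradients of norm at most one satisfies (A2) after division by $k$. So does an affine function whose coefficients have absolute sum at most one. Assumption (A2) implies

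$$|g_j(x)-g_j(x')|\le\|x-x'\|_\infty. \tag{1}$$

The *menu* of agent $i$ is $\{j\ge0:a_{ji}>0\}$, which we take to be nonempty. Each function has an owner that communicates only with the agents whose menus contain it. A separable objective can be handled by the agents themselves, because PSA never uses its value. We write $g^*$ for the optimal value.

### 4.2. ICN flow control

There are $n$ clients, and each video flow is delivered along a tree. Link $l$ has capacity $c_l$ and carries $n_l\ge1$ flows. Let $C_{fl}$ be the set of clients receiving flow $f$ through $l$. The first-stage problem of Wang et al. is

$$\textbf{P1:}\qquad \text{maximize } \frac1n\sum_iU_i(r_i)\quad\text{subject to}\quad \sum_f\max_{i\in C_{fl}}r_i\le c_l,\quad r_i\in[d_{\min},d_{\max}].$$

We assume that P1 is feasible, that $0<d_{\min}<d_{\max}$, and that each $U_i$ is concave and $M$-Lipschitz.

Put $R=d_{\max}-d_{\min}$ and $r_i=d_{\min}+Ru_i$, with $u_i\in[0,1]$. For each flow on a link, the router holds an additional agent, the *allowance* $z_{fl}\in[0,1]$. Then P1 is an instance of P with objective $-\sum_iU_i/(nMR)$ and constraints

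$$\frac{u_i-z_{fl}}2\le0\quad(i\in C_{fl}),\qquad\qquad \frac1{n_l}\sum_fz_{fl}-\frac{c_l-n_ld_{\min}}{n_lR}\le0. \tag{2}$$

The nonzero numbers $a_{ji}$ are $1/n$, $1/2$ and $1/n_l$, respectively.

## 5. Perturbed switching algorithm design

### 5.1. Algorithm for P

Agent $i$ keeps a working point $y_{i,t}\in X_i$. The owner of $g_j$ sees a possibly outdated copy $y^j_t$, each of whose blocks is $y_{i,s}$ for some $\max(1,t-d)\le s\le t$. The delays may vary with $i$, $j$ and $t$, and may depend on the past. Messages carry round numbers and are processed in order, so $d$ accounts for delay in both directions.

**Algorithm 1. PSA**

*Input:* noise scale $\tau$, step $\eta$, threshold $\theta$, and $\gamma=2\tau\eta$; arbitrary $y_1\in X$ and $x^j_0\in X$.

In round $t=1,2,\dots$:

1. The owner of $g_j$ updates its running average and takes a subgradient:
$$x^j_t=\frac{x^j_{t-1}+\gamma y^j_t}{1+\gamma},\qquad s_j=\nabla g_j(x^j_t).$$
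2. For $j\ge1$, it sets $v_j=g_j(x^j_t)$. It sets $\mu_j=2$ if $g_j(x^j_t)-g_j(x^j_{t-1})>\gamma\tau$, and $\mu_j=1$ otherwise. For the objective, $v_0=\theta$ and $\mu_0=1$.
3. Agent $i$ selects the index $j$ in its menu with the largest score
$$v_j+\tau\ln a_{ji}+\tau\xi_{ji}.$$
4. Using only block $i$ of that subgradient, it takes the projected step
$$y_{i,t+1}=\Pi_{X_i}\big(y_{i,t}-\eta\,\mu_j\,s_{ji}/a_{ji}\big).$$

*Output in round $t$:* $x_t=x^0_t$.

The $\xi_{ji}$ are standard Gumbel variables, drawn afresh in each round and independent within each menu. Different agents may share them, so one draw per function suffices. When $d=0$ and the initial averages agree, all the $x^j_t$ coincide, and each agent can hold its own block of the average.

The noise makes the agents' mean steps consistent: up to a positive factor for each agent, they are blocks of one common combination of subgradients. These factors change over time, and the changes cost progress only when some violation rises. Averaging makes the rise of a violation appear in the subgradient inequality, and the doubled step then pays the cost.

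### 5.2. Algorithm for P1

Take $d=0$, and let $u_i$ and $z_{fl}$ denote the agents' running averages. One round consists of the following exchange.

- **Upstream.** Client $i$ sends $u_i+2\tau\xi_i$, together with the last increment of $u_i$. When requests are aggregated, the pair with the largest first entry survives.
- **Downstream.** Each allowance offers $z_{fl}-2\tau\xi_{fl}$, together with the last increment of $z_{fl}$. Along each path, the pair with the smallest first entry survives.

Each allowance now knows the score and the factor $\mu$ of its best client constraint, and compares that score with the score of its link's capacity constraint. Each client likewise compares its best path constraint with its objective. These last two alternatives use separate local noise. The exchange implements Algorithm 1 exactly.

For unicast traffic the allowances can be omitted, with $u_i$ replacing $z_{fl}$ in the capacity constraint. A client then needs only the largest perturbed link score on its path and that link's bit $\mu$.

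## 6. Main theoretical results

### 6.1. Convergence analysis

**Theorem 1.** *Assume (A1)–(A3) and delays of at most $d$ rounds. Let $\varepsilon,\delta\in(0,1)$, and let $m\ge1$ be any upper bound on the number of constraints. Choose*

$$\Lambda=3+\ln\frac m{\varepsilon\delta},\qquad \tau=\frac{\varepsilon}{8\Lambda},\qquad \frac\varepsilon4\le\theta\le\frac\varepsilon2,\qquad 0<\eta\le\frac{\varepsilon}{8(2d+1)}.$$

*From any initial state, and for each $t\ge T:=10\ln(3/\tau)/(\tau\eta)$, PSA satisfies*

$$\mathbb E\,g_0(x_t)\le g^*+\varepsilon,\qquad \Pr\Big[\max_{j\ge1}g_j(x_t)\le\varepsilon\Big]\ge1-\delta .$$

*With the largest permitted step, $T=640(2d+1)\,\varepsilon^{-2}\Lambda\ln(24\Lambda/\varepsilon)$.*

**Proof.** See Appendix A. □

The network diameter does not appear because accuracy is measured separately for each constraint. For instance, a chain of equality constraints is enforced within $\varepsilon$ on every edge, which does not imply agreement between its ends.

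If agents may read their whole menus, the randomness can be averaged out.

**Corollary 1.** *In Step 4, replace $\mu_js_{ji}/a_{ji}$ by its expectation over Step 3. Under the hypotheses of Theorem 1 with $\delta=1/2$, this deterministic algorithm satisfies $g_0(x_t)\le g^*+\varepsilon$ and $\max_{j\ge1}g_j(x_t)\le\varepsilon$ for all $t\ge T$.*

**Proof.** See Appendix A. □

**Theorem 2.** *Under the assumptions of Section 4.2, let $m$ bound the number of links plus the total length of the clients' paths. Run the protocol of Section 5.2 with the parameters of Theorem 1. For each $t\ge T$, the expected average utility is at least the optimum of P1 minus $\varepsilon MR$. With probability at least $1-\delta$, every link $l$ has load at most*

$$c_l+3\varepsilon n_lR\ \le\ (1+3\varepsilon R/d_{\min})\,c_l .$$

*In the unicast version the factor 3 can be omitted.*

**Proof.** See Appendix B. □

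### 6.2. Complexity analysis

A round uses one oracle call per function and one projection per agent. For P1, a client stores a constant number of scalars, as does a router for each flow on each link. Two numbers per flow cross each link in each direction.

The exponent of $\varepsilon$ in Theorem 1 is optimal for the class P. This class includes minimizing a 1-Lipschitz convex function over a Euclidean ball of diameter one. In sufficiently high dimension, that problem requires $\Omega(\varepsilon^{-2})$ oracle calls, even with randomization (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2017). We do not claim that this exponent is optimal for the special case P1.

### 6.3. Time varying adaptation

The parameters are constant, and Theorem 1 allows any initial state. Suppose that capacities, routes, utilities or the client population change, while the hypotheses of Theorem 2 continue to hold with the same bound $m$. Then its guarantees hold again once the network has been unchanged for $T$ rounds. No node has to detect the change or restart.

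### 6.4. Necessity of the noise

In *noiseless bottleneck feedback*, an algorithm proposes one rate vector per round. Each client is told the link on its path with the largest load minus capacity, with ties broken in a fixed order. We also reveal that link's capacity and full client list. The algorithm may pool all answers, use randomness and compute without limit. It receives no other information about which network it faces.

**Theorem 3.** *For every integer $k\ge2$ there is a random unicast instance of P1 with $n=O(k^3\log k)$ clients, at most $4k^2$ capacity-limited links and fewer than $4k$ such links per path. Its rates lie in $[1,3]$ and its utilities are $\ln r$. Consider any algorithm that uses fewer than $k$ rounds of noiseless bottleneck feedback, with proposals in $[0,3]^n$. With probability at least $0.99$, its output either overloads a link by more than $5\%$ or has average utility more than $0.07$ below the optimum.*

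**Proof.** See Appendix C. □

On the same networks, unicast PSA with $\varepsilon=\delta=0.01$ has expected utility loss at most $0.02$, and overload at most $1\%$ with probability at least $0.99$. It takes $O(\log n\log\log n)$ rounds, while noiseless feedback needs $\Omega((n/\log n)^{1/3})$. In particular, randomness at the clients cannot replace noise added before the maximum is taken.

The next theorem shows that the shape of the noise also matters.

**Theorem 4.** *Let $H$ be a continuous distribution function that is not of the form $\exp(-e^{-(s-a)/b})$ with $b>0$. There are constants $\kappa,c_0,\tau_0>0$ and an integer $m$ with the following property. For every $\tau\le\tau_0$ there is an instance satisfying (A1)–(A3), with two scalar agents and $m$ affine constraints, on which PSA with noise law $H$, no delay and all initial points zero satisfies*

$$\Pr\Big[\max_{j\ge1}g_j(x_t)\ge\kappa/2\ \text{ for all }t\le K\Big]\ge1-2Ke^{-c_0\tau/\eta}$$

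*for all $\theta\le\kappa/2$, all $\eta>0$ and all integers $K\ge1$.*

**Proof.** See Appendix D. □

For fixed small $\varepsilon$, Theorem 1 promises convergence in $O(1/\eta)$ rounds for every small step $\eta$. With noise law $H$, the iterates can instead remain far from feasible for a time exponential in $1/\eta$.

## 7. Conclusion

Polyak's switch can be made separately by every agent. Under (A1)–(A3), Gumbel noise, running averages and a doubled step on worsening constraints give the single-agent subgradient rate up to logarithmic factors. For ICN, this yields a convergent protocol for the multi-rate flow control problem of Wang et al. that uses only maxima and minima along the delivery trees.

The results are theoretical, and the constants have not been optimized. Feasibility is approximate, and the relative overload in Theorem 2 depends on $d_{\max}/d_{\min}$. We have not addressed the second stage, in which clients choose video representations.

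## Appendix A. Proof of Theorem 1 and Corollary 1

Fix an optimal $x^*$, and subtract a constant from $g_0$ so that $g^*=0$. Then $g_j(x^*)\le0$ for every $j\ge0$. By (1), $g_j\le1$ and $g_0\ge-1$ on $X$. Put $\zeta=(2d+1)\eta\le\varepsilon/8$, and note that $\tau\le\varepsilon/24$ and $\gamma\le1$.

Define

$$G_{j,t}=g_j(x^j_t),\qquad p_{0,t}=1,\qquad p_{j,t}=e^{(G_{j,t}-\theta)/\tau}\ \ (j\ge1),\qquad P_t=\sum_{j\ge1}p_{j,t},$$

$$W_{i,t}=\sum_{j\ge0}a_{ji}p_{j,t},\qquad D_{i,t}=\|y_{i,t}-x_i^*\|_2^2\in[0,1].$$

Our potential is

$$Z_t=G_{0,t}+\tau P_t+\tau\sum_iW_{i,t}D_{i,t+1}.$$

Since $\sum_iW_{i,t}\le1+P_t$,

$$G_{0,t}+\tau P_t\ \le\ Z_t\ \le\ G_{0,t}+2\tau P_t+\tau. \tag{A.1}$$

Below, an omitted time index is $t$, and $\Delta$ denotes the change from $t-1$ to $t$. The expectation $\mathbb E_t$ conditions on everything before the noise of round $t$ is drawn. This conditioning fixes $G_j$, $p_j$, $W_i$, $s_j$ and $\mu_j$.

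**Step 1: the mean step.** The variables $e^{-\xi_{ji}}$ are exponential with rate one. Maximizing the score amounts to minimizing $e^{-\xi_{ji}}/(a_{ji}p_j)$. Hence agent $i$ selects $j$ with probability $a_{ji}p_j/W_i$.

Projection does not increase the distance to $x_i^*$, and $\|s_{ji}\|_2\le a_{ji}$. Therefore

$$W_i\,\mathbb E_t(D_{i,t+1}-D_{i,t})\le\sum_{j\ge0}p_j\Big(-2\eta\mu_j\langle s_{ji},y_{i,t}-x_i^*\rangle+\eta^2\mu_j^2a_{ji}\Big).$$

Indices outside the menu contribute zero. Summing over $i$ and using $\mu_j\le2$ gives

$$\mathbb E_t\sum_iW_i(D_{i,t+1}-D_{i,t})\le-2\eta\sum_{j\ge0}p_j\mu_j\big(\langle s_j,y_t-x^*\rangle-\eta\big). \tag{A.2}$$

**Step 2: the running averages.** Write

$$y_t-x^*=(y_t-y^j_t)+(y^j_t-x^j_t)+(x^j_t-x^*).$$

Each block of $y$ moves by at most $2\eta$ per round, so $\langle s_j,y_t-y^j_t\rangle\ge-2\eta d$. The averaging rule gives $y^j_t-x^j_t=(x^j_t-x^j_{t-1})/\gamma$. Applying the subgradient inequality at $x^j_t$ to the last two terms yields

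$$\langle s_j,y_t-x^*\rangle\ge-2\eta d+\Delta G_j/\gamma+G_j .$$

Insert this in (A.2), multiply by $\tau$, and use $\gamma=2\tau\eta$:

$$\tau\,\mathbb E_t\sum_iW_i(D_{i,t+1}-D_{i,t})\le-\sum_{j\ge0}p_j\mu_j\Delta G_j-\gamma\sum_{j\ge0}p_j\mu_j(G_j-\zeta). \tag{A.3}$$

**Step 3: the changing weights.** The remaining part of $Z_t-Z_{t-1}$ is

$$\Delta G_0+\tau\Delta P+\tau\sum_i(\Delta W_i)D_{i,t}\ \le\ \Delta G_0+\tau\sum_{j\ge1}\big(\Delta p_j+(\Delta p_j)_+\big).$$

Here we used $0\le\sum_ia_{ji}D_{i,t}\le1$.

For $j\ge1$ we have $\tau\Delta p_j=\tau p_j(1-e^{-\Delta G_j/\tau})\le p_j\Delta G_j$. Consequently,

$$\tau\big(\Delta p_j+(\Delta p_j)_+\big)\le p_j\big(\Delta G_j+(\Delta G_j)_+\big)\le p_j\mu_j(\Delta G_j+\gamma\tau).$$

The last inequality holds in both cases of the doubling rule. If $\Delta G_j>\gamma\tau$, then $\mu_j=2$. Otherwise $\mu_j=1$ and $(\Delta G_j)_+\le\gamma\tau$.

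Adding (A.3) cancels every term $\Delta G_j$, including $\Delta G_0$. We obtain

$$\mathbb E_tZ_t\le Z_{t-1}-\gamma\Big[G_0-\zeta+\sum_{j\ge1}p_j\mu_j(G_j-\zeta-\tau)\Big]. \tag{A.4}$$

**Step 4: the switching threshold.** The parameter choice gives $\theta-\zeta\ge\varepsilon/8\ge\tau(3+\ln m)$. Since $G_j=\theta+\tau\ln p_j$,

$$G_j-\zeta-\tau\ge\tau\big(\ln(mp_j)+2\big).$$

We have $p\ln(mp)\ge-1/(em)$ for all $p>0$, and $\sum_{j\ge1}p_j\ln(mp_j)\ge P\ln P$ by Jensen's inequality. As $\mu_j\in\{1,2\}$, the sum in (A.4) is at least $\tau(P\ln P+2P-1/e)$.

Let $\varphi(P)=(P\ln P)_+$. This function is convex, and $P\ln P\ge\varphi(P)-1/e$. By (A.1), the bracket in (A.4) is therefore always at least

$$Z_t+\tau\varphi(P_t)-\zeta-2\tau.$$

Set $w_t=\mathbb EZ_t-\zeta-2\tau$. Taking expectations and applying Jensen's inequality gives

$$(1+\gamma)w_t+\gamma\tau\,\varphi(\mathbb EP_t)\le w_{t-1}. \tag{A.5}$$

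**Step 5: solving the recursion.** By (A.1), $w_t\le1+2\tau\,\mathbb EP_t$. Also $P_0\le me^{1/\tau}\le e^{2/\tau}$, so $w_0\le e^{2/\tau}$.

Let $t_1=\lceil16\gamma^{-1}\ln(2/\tau)\rceil$, and suppose that $w_{t_1}\ge e$. Then (A.5) gives $e\le w_t\le e^{2/\tau}$ for all $t\le t_1$. For these $t$ we have $\tau\,\mathbb EP_t\ge w_t/4$, and hence $\mathbb EP_t\ge w_t$. Thus (A.5) implies

$$w_t\Big(1+\frac\gamma4\ln w_t\Big)\le w_{t-1}\qquad(1\le t\le t_1).$$

Here $\frac\gamma4\ln w_t\le\eta\le1$. Taking logarithms and using $\ln(1+s)>s/2$ on $(0,1]$, we get

$$(1+\gamma/8)\ln w_t\le\ln w_{t-1}.$$

It follows that $\ln w_{t_1}\le(2/\tau)(1+\gamma/8)^{-t_1}<1$, a contradiction. Hence $w_{t_1}<e$.

Inequality (A.5) also gives $w_t\le w_{t-1}/(1+\gamma)$. With $t_2=\lceil2\gamma^{-1}\ln(e/\tau)\rceil$, we therefore have $w_t\le\tau$ for all $t\ge t_1+t_2$. Finally, $t_1+t_2\le20\gamma^{-1}\ln(3/\tau)=T$.

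**Step 6: the two guarantees.** For $t\ge T$,

$$\mathbb E\,g_0(x_t)\le\mathbb EZ_t\le\zeta+3\tau\le\varepsilon.$$

Since $G_0\ge-1$, (A.1) also gives $\tau\,\mathbb EP_t\le2$. By Markov's inequality, $P_t\le2/(\tau\delta)$ with probability at least $1-\delta$. On this event,

$$G_j\le\theta+\tau\ln\frac2{\tau\delta}\qquad\text{for every }j\ge1.$$

In each round, the copies $y^0$ and $y^j$ come from the same window of $d$ steps, so they differ by at most $2\eta d$. Their running averages thus satisfy

$$\|x^0_t-x^j_t\|_\infty\le2\eta d+(1+\gamma)^{-t}\le\zeta+\tau.$$

Moreover,

$$1+\ln\frac2{\tau\delta}=1+\ln16+\ln\Lambda+\ln\frac1{\varepsilon\delta}\le2\Lambda.$$

By (1), on the same event, $g_j(x_t)\le\theta+2\Lambda\tau+\zeta\le7\varepsilon/8$ for every $j\ge1$. This proves Theorem 1.

For Corollary 1, replacing the step by its mean preserves (A.2), because the squared norm is convex. The rest of the proof is unchanged. For any fixed sequence of delays the run is deterministic, so an event of probability at least $1/2$ is certain. □

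## Appendix B. Proof of Theorem 2

The formulation in Section 4.2 satisfies (A1) and (A2). It is equivalent to P1: the constraints (2) imply those of P1, and a feasible point of P1 satisfies (2) with $z_{fl}=\max_{i\in C_{fl}}u_i$. It has at most $m$ constraints.

In the protocol, the noise variables within each menu are independent. For an allowance, maximizing $u_i+2\tau\xi_i$ maximizes the score among its client constraints. For a client, minimizing $z_{fl}-2\tau\xi_{fl}$ maximizes the score among its path constraints. Theorem 1 therefore applies, and rescaling the objective gives the utility bound.

If all constraints (2) hold within $\varepsilon$, then

$$\sum_f\max_{i\in C_{fl}}r_i\le n_ld_{\min}+R\sum_f(z_{fl}+2\varepsilon)\le c_l+3\varepsilon n_lR .$$

Feasibility of P1 gives $n_ld_{\min}\le c_l$, which yields the relative bound. Without allowances, the term $2\varepsilon$ is absent. □

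The clients need not know $n$. Since $n\le m$, the threshold $\theta=\varepsilon/4+\tau\ln n$ is permitted, and it makes every client's objective score equal to $\varepsilon/4$ plus noise.

## Appendix C. Proof of Theorem 3

**The network.** Put

$$\sigma=\frac1{100k},\qquad N=\lceil21\sigma^{-2}\ln(800k^3)\rceil,\qquad n=4kN.$$

Let $S_0$ be the set of all clients. For $j=1,\dots,k$, build *level $j$* as follows. Partition $S_{j-1}$ uniformly at random into ordered blocks of size $N$. Call the first block $C_j$, and put $S_j=S_{j-1}\setminus C_j$. For each other block $B$, create a link with client set $C_j\cup B$ and capacity $2N(2+j\sigma)$.

There are at most $4k^2$ links, and each client uses at most $4k-1$ of them. Connecting edges of unlimited capacity turn these link sets into paths.

Give rate 1 to the clients in $C_1,\dots,C_k$ and rate 3 to all others. Every load is then at most $4N$. The optimal average utility is thus at least $\frac34\ln3>0.823$.

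**Each round reveals at most one level.** Fix the algorithm's random choices. We may assume that it makes exactly $k-1$ proposals $r^{(1)},\dots,r^{(k-1)}$ and outputs $r^{(k)}$.

Consider a modified run in which proposal $t$ is answered using only levels $1,\dots,t$. In this run, $r^{(t)}$ depends only on the levels below $t$. Conditional on those levels, each link of level at least $t$ has as its client set a uniformly random $2N$-subset of $S_{t-1}$, by symmetry.

We use Hoeffding's (1963) inequality for sampling without replacement: the mean of $q$ samples from numbers in $[0,3]$ deviates from the population mean by at least $a$ with probability at most $2e^{-2qa^2/9}$. By a union bound, except with probability

$$8k^3e^{-4N\sigma^2/81}\le0.01,$$

the following holds for every $t\le k$. On every link of level at least $t$, the mean of $r^{(t)}$ is within $\sigma/3$ of its mean on $S_{t-1}$.

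On this event, under proposal $t$, every level-$t$ link has a larger violation than every link of higher level. A client on a higher-level link belongs to $S_{t-1}$, so it also uses a level-$t$ link. The modified answers are therefore the true answers, and by induction the two runs coincide.

**The output is suboptimal.** Remain on this event, and suppose that the output overloads no link by more than $5\%$. Write $\bar r(S)$ for its mean on a set $S$, and put $b=2.12$. Any level-$k$ link gives

$$\bar r(S_{k-1})\le1.05\cdot2.01+\sigma/3<b .$$

For $j<k$, averaging the level-$j$ load bounds gives $\bar r(C_j)+\bar r(S_j)\le2b$. With $\alpha=N/|S_{j-1}|\le1/2$,

$$\bar r(S_{j-1})=\alpha\big(\bar r(C_j)+\bar r(S_j)\big)+(1-2\alpha)\,\bar r(S_j).$$

Downward induction yields $\bar r(S_0)\le b$. By concavity, the average utility is at most $\ln2.12<0.752$, which is more than $0.07$ below the optimum. □

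## Appendix D. Proof of Theorem 4

Let $\xi_1,\xi_2,\dots$ be independent with law $H$, and let $\omega_1,\dots,\omega_m$ be real offsets. For $j=1,2$, let $A_j$ be the probability that $\omega_j+\xi_j$ is the larger of the first two scores. Let $B_j$ be the probability that it is the largest of all $m$ scores.

The following lemma is a form of the characterization of McFadden (1974) and Yellott (1977). We include a proof under our hypotheses.

**Lemma 1.** *If $H$ is continuous and not of Gumbel form, there are $m$ and offsets such that $A_1B_2<A_2B_1$.*

**Proof.** The first two indices can be exchanged, so suppose that $A_1B_2=A_2B_1$ for all choices. Take $\omega_1=v$ and $\omega_2=0$, and write $H_v(s)=H(s-v)$. The finite signed measure

$$A_2H\,dH_v-A_1H_v\,dH$$

then integrates every finite product of translates of $H$ to zero, including the empty product. These products span an algebra of continuous functions on $[-\infty,\infty]$ that contains the constants and separates points. By the Stone–Weierstrass theorem, the measure is zero.

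For $v$ near zero, both $A_1$ and $A_2$ are positive. Dividing by $HH_v$ and integrating from $s$ to infinity gives

$$H(s-v)=H(s)^{A_1/A_2}\qquad\text{whenever }H(s)H(s-v)>0. \tag{D.1}$$

If $H$ had a zero, it would have a largest zero $s_0$. Taking a small $v>0$ and letting $s\downarrow s_0+v$ would contradict (D.1). Hence $h=-\ln H$ is finite everywhere.

For small $v$, (D.1) says that $h(s-v)$ is a positive multiple of $h(s)$, with a factor independent of $s$. Since $h$ is not identically zero, it is positive everywhere. The continuous function $\ln h$ then has small increments that do not depend on $s$, so it is affine. Its slope is negative because $H$ is a distribution function. Thus $H$ has Gumbel form, a contradiction. □

**The instance.** Take the offsets from Lemma 1. Then $A_2,B_1>0$, and we can choose finite numbers $\alpha,\beta$ with

$$A_1/A_2<\alpha<\beta<B_1/B_2,$$

where the last ratio may be infinite. Put $\lambda=1/(2+2\beta)$ and $\lambda'=\lambda(B_1-\beta B_2)/2>0$. The two agents control $x_A,x_B\in[0,1]$. Let $g_0=0$ and

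$$\begin{aligned}
g_1&=\kappa+\tau\omega_1+\lambda(x_B-x_A),\\
g_2&=\kappa+\tau\omega_2+\lambda(\alpha x_A-\beta x_B),\\
g_j&=\kappa+\tau\omega_j-\lambda'x_B\qquad(3\le j\le m).
\end{aligned}$$

Agent $A$ has menu $\{0,1,2\}$ and agent $B$ has menu $\{0,\dots,m\}$. All nonzero $a_{ji}$ equal $1/2$, which satisfies (A2).

At a point $(1,q)$ with $\alpha/\beta<q<1$, the linear part of every constraint is negative. Choose $\kappa>0$ so that all these parts are at most $-2\kappa$. The instance is then feasible for small $\tau$.

**Both agents drift towards the infeasible corner.** Suppose that the running average lies in the square $Q=[0,\rho\tau]^2$, where $0<\rho<1$. After a common shift and division by $\tau$, constraint $j$ has score $\omega_j+\xi_j$ up to an error of at most $\rho$. The objective has score at most $-\kappa/(2\tau)+\xi_0$.

Ties have probability zero. Hence, as $\rho,\tau\to0$, the probabilities of selecting constraints 1 and 2 tend uniformly to $A_1,A_2$ for agent $A$, and to $B_1,B_2$ for agent $B$.

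The selected direction $s_{ji}/a_{ji}$ lies in $[-1,1]$. Its limiting mean is $2\lambda(\alpha A_2-A_1)>0$ for agent $A$, and at least $2\lambda(B_1-\beta B_2)-2\lambda'>0$ for agent $B$. We can therefore fix $c,\rho,\tau_0>0$ so that both means are at least $c$ throughout $Q$, for all $\tau\le\tau_0$ and $\theta\le\kappa/2$. Decreasing $\tau_0$ if necessary, we also have $g_1\ge\kappa/2$ on $Q$.

**Escape is unlikely.** Let $t^\dagger$ be the first time that $y_t\notin Q$. Before then, $x_t\in Q$, and each constraint changes by at most $\gamma\rho\tau<\gamma\tau$ per round. No step is doubled. Each coordinate thus follows

$$y_{t+1}=\Pi_{[0,1]}(y_t-\eta V_t),\qquad |V_t|\le1,\quad \mathbb E_tV_t\ge c .$$

Suppose that $t^\dagger\le K$. Take a coordinate that exits, and let $s$ be the last earlier time at which it was zero. Then

$$-\sum_{t=s}^{t^\dagger-1}V_t>\rho\tau/\eta.$$

For $t<t^\dagger$, Hoeffding's lemma gives $\mathbb E_te^{-cV_t}\le e^{-c^2+c^2/2}\le1$. For each fixed $s$ and coordinate, the process $\exp\big(-c\sum_{t=s}^{t'}V_t\mathbf 1\{t<t^\dagger\}\big)$ is therefore a nonnegative supermartingale in $t'$, starting at one. By Ville's maximal inequality, it reaches $e^{c\rho\tau/\eta}$ with probability at most $e^{-c\rho\tau/\eta}$.

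A union bound over $s\le K$ and the two coordinates proves the theorem with $c_0=c\rho$. □

## References

Athuraliya, S., Low, S.H., Li, V.H., Yin, Q., 2001. REM: active queue management. IEEE Netw. 15 (3), 48–53.

Awerbuch, B., Khandekar, R., 2009. Stateless distributed gradient descent for positive linear programs. SIAM J. Comput. 38 (6), 2468–2486.

Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F., Titov, A., 2018. Mirror descent and convex optimization problems with non-smooth inequality constraints. In: Large-Scale and Distributed Optimization. Springer, pp. 181–213.

Criado, F., Martínez-Rubio, D., Pokutta, S., 2022. Fast algorithms for packing proportional fairness and its dual. In: NeurIPS. arXiv:2109.03678.

Cutkosky, A., 2019. Anytime online-to-batch, optimism and acceleration. In: ICML.

Diakonikolas, J., Fazel, M., Orecchia, L., 2020. Fair packing and covering on a relative scale. SIAM J. Optim. 30 (4). arXiv:1808.02517.

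Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. 58, 13–30.

Kar, K., Sarkar, S., Tassiulas, L., 2001. Optimization based rate control for multirate multicast sessions. In: IEEE INFOCOM.

Karp, R.M., Upfal, E., Wigderson, A., 1988. The complexity of parallel search. J. Comput. Syst. Sci. 36 (2), 225–253.

Kelly, F.P., Maulloo, A.K., Tan, D.K.H., 1998. Rate control for communication networks: shadow prices, proportional fairness and stability. J. Oper. Res. Soc. 49, 237–252.

Lan, G., Zhou, Z., 2020. Algorithms for stochastic optimization with function or expectation constraints. Comput. Optim. Appl. 76, 461–498.

Low, S.H., Lapsley, D.E., 1999. Optimization flow control I: basic algorithm and convergence. IEEE/ACM Trans. Netw. 7 (6), 861–874.

McFadden, D., 1974. Conditional logit analysis of qualitative choice behavior. In: Frontiers in Econometrics. Academic Press, pp. 105–142.

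Nemirovski, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

Nesterov, Y., Shikhman, V., 2015. Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. 165, 917–940.

Polyak, B.T., 1967. A general method of solving extremum problems. Soviet Math. Dokl. 8, 593–597.

Sherman, J., 2017. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In: ACM STOC.

Stooke, A., Achiam, J., Abbeel, P., 2020. Responsive safety in reinforcement learning by PID Lagrangian methods. In: ICML.

Upadhyay, A., Moon, S.B., Luo, Z., Hashemi, A., 2026. Variance reduction for stochastic switching in functionally constrained federated optimization. arXiv:2601.16897.

Wang, M., Xu, C., Chen, X., Zhong, L., Muntean, G.-M., 2020. Decentralized asynchronous optimization for dynamic adaptive multimedia streaming over information centric networking. J. Netw. Comput. Appl. 157, 102574.

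Woodworth, B., Srebro, N., 2017. Lower bound for randomized first order convex optimization. arXiv:1709.03594.

Wydrowski, B., Zukerman, M., 2002. MaxNet: a congestion control architecture for maxmin fairness. IEEE Commun. Lett. 6 (11), 512–514.

Yellott, J.I., 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. J. Math. Psychol. 15, 109–144.
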